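# Global optimization with random gradients: the effective potential and a sharp condition on the steplength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euler scheme for annealed Langevin dynamics in which the gradient is estimated from a fixed number of uniformly random directions, as proposed by Aluffi-Pentini, Parisi and Zirilli. The objective $f$ is a $C^2$ function on $\mathbb R^N$, $N\ge2$, with bounded Hessian, finitely many critical points and a growth condition. Let $h$ be the steplength, below a stability bound, and let $\varepsilon$ be the noise coefficient.

We prove that the Arrhenius law fails whenever $h/\varepsilon^2\to\infty$, in particular for every fixed $h$. Equilibrium and escape times are then governed by an inverse temperature of order $\varepsilon^{-1}\sqrt{h^{-1}\log(h/\varepsilon^2)}$ and by an explicit potential $\Phi$. This potential depends on the shape of the level sets of $f$, but not on the heights of the barriers. For slowly varying schedules we find the critical cooling constant. The scheme converges to the minimizers of $\Phi$, which need not minimize $f$. Finally, for slowly varying schedules with at most logarithmic cooling and vanishing, not exponentially small, steps, the scheme finds the global minimum of every $f$ of admissible depth if and only if $h_k/\varepsilon_k^2\to0$.

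**Key words:** Global optimization, stochastic differential equations, derivative-free methods, simulated annealing, metastability.

## 1. Introduction

Let $f$ be a real function on $\mathbb R^N$ with several local minimizers. One can look for the global ones by following a trajectory of

$$d\xi=-\nabla f(\xi)\,dt+\varepsilon(t)\,dw \tag{1.1}$$

while the noise coefficient $\varepsilon(t)$ is sent to zero. For constant $\varepsilon$ the equilibrium density is proportional to $\exp(-2f/\varepsilon^2)$. A well of depth $\Delta f$ is left after a time of order $\exp(2\Delta f/\varepsilon^2)$, which is the Arrhenius law.

This method was proposed by Aluffi-Pentini, Parisi and Zirilli [1], who left its convergence as an open problem. For the diffusion the problem was solved in [2], [3], [4]: the critical schedule is $\varepsilon^2\sim\mathrm{const}/\log t$, as it is for finite chains [5].

The computations of [1] use a cheaper process. Equation (1.1) is discretized by the Euler method, and $\nabla f$ is replaced by the *random gradient* $N\langle r,\nabla f\rangle r$, with $r$ uniform on the unit sphere. This vector has mean $\nabla f$ and can be approximated with two function values. Such estimates are now common in derivative-free optimization [6].

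The convergence results known to us keep the scheme close to a diffusion. Annealing with noisy or derivative-free gradients and steps of order $1/k$ is treated in [7], [8]. Non-asymptotic error bounds are given in [9], [10], and [11] compares a zeroth-order method with the diffusion of [3]. We ask how small the steps really have to be, and what the scheme computes when they are larger.

Under assumption (2.1) below, the answer depends on the ratio $h/\varepsilon^2$. When the ratio is large, the cheapest way out of a well is to draw directions almost orthogonal to the gradient. This switches off the descent at a moderate cost, and it allows the trajectory to travel along a level set at negligible cost. The trajectory therefore climbs where successive level sets are closest together, and the height of the barrier plays no role. We determine the resulting potential, escape times and critical schedule. We then show, within a class of slowly varying schedules, that $h_k/\varepsilon_k^2\to0$ is the exact condition for reliable global optimization.

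Several ingredients have precedents. Non-Gaussian tails caused by a restoring force that is sometimes absent are known for random affine recursions [12]. They are also known for Brownian motion in a potential that is switched on and off [13], [14], where the tails can be independent of the potential. Stochastic gradient descent can be governed by an energy different from $f$ [15]; the scaling there corresponds to a constant ratio $h/\varepsilon^2$. From [16] we take the device of watching the process near critical points, and from [5] the idea that only the symmetry of pass heights is needed.

In §2 we describe the method and state the results. In §3 we construct the effective potential, and in §4 we prove the basic estimates. Constant noise is treated in §5 and cooling in §6. Conclusions are drawn in §7.

## 2. The method and the main results

We assume throughout that $N\ge2$, that $f\in C^2(\mathbb R^N)$ has a finite set $S$ of critical points, and that

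$$\|\nabla^2f\|\le L,\qquad \lim_{|x|\to\infty}f(x)=\infty,\qquad \liminf_{|x|\to\infty}\frac{|\nabla f(x)|^2}{f(x)}>0. \tag{2.1}$$

We refer to all these conditions as (2.1). The critical points may be degenerate. Let $S_0\subset S$ be the set of local minimizers. We normalize $\min f=0$, so that $|\nabla f|^2\le2Lf$.

Fix an integer $q\ge1$ and a starting point $\xi_0$. The scheme is

$$\xi_{k+1}=\xi_k-h_k\,\frac Nq\sum_{i=1}^q\frac{f(\xi_k+\Delta_kr_{k,i})-f(\xi_k)}{\Delta_k}\,r_{k,i}+\varepsilon_k\sqrt{h_k}\,u_k. \tag{2.2}$$

The $r_{k,i}$ are uniform on the unit sphere, the $u_k$ are standard Gaussian vectors, and all are independent. The parameters are deterministic, with $h_k,\varepsilon_k>0$ and $0\le\Delta_k\le\varepsilon_k\sqrt{h_k}$. For $\Delta_k=0$ the quotient means the directional derivative. The case $q=1$ is equation (2.16) of [1, Appendix A4].

**Definition 2.1.** The *contour* through $x$ is the connected component of $\{y:f(y)=f(x)\}$ containing $x$. We denote by $G(x)$ the maximum of $|\nabla f|$ on this contour.

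**Proposition 2.2.** There is a unique Lipschitz function $\Phi$ with $\min\Phi=0$ and

$$\nabla\Phi=\frac{\nabla f}{G}\quad\text{almost everywhere}. \tag{2.3}$$

It is 1-Lipschitz and tends to infinity at infinity. Its minimizers belong to $S_0$, and every point of $S_0$ is a strict local minimizer of $\Phi$.

We call $\Phi$ the *effective potential*. For $U=f$ or $U=\Phi$, let $S_U$ be the set of global minimizers of $U$, and put

$$H_U(x,y)=\inf_{\gamma}\max_\gamma U,\qquad d_U=\max_{z\in S}\big[H_U(z,S_U)-U(z)\big].$$

The infimum is over continuous paths from $x$ to $y$, and $H_U(z,A)=\min_{y\in A}H_U(z,y)$. Thus $d_f$ is the usual critical depth. For $h>\varepsilon^2$ put

$$\lambda(h,\varepsilon)=\frac1\varepsilon\sqrt{\frac q{2h}\,\log\frac h{\varepsilon^2}}. \tag{2.4}$$

**Theorem 2.3 (constant noise).** Assume (2.1), and let the parameters in (2.2) be constant with $hNL\le1$. The chain has a unique invariant law $\pi$. Write $\lambda=\lambda(h,\varepsilon)$. As $h/\varepsilon^2\to\infty$, the following hold.

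(i) For every Borel set $F$, with interior $F^\circ$,
$$-\inf_{F^\circ}\Phi\le\liminf\lambda^{-1}\log\pi(F)\le\limsup\lambda^{-1}\log\pi(F)\le-\inf_F\Phi .$$

(ii) Suppose that $S_0$ has at least two points and $\xi_0=z\in S_0$. Let $\tau$ be the first time the chain comes within a sufficiently small fixed distance of $S_0\setminus\{z\}$. Then
$$\lambda^{-1}\log\tau\to D(z):=H_\Phi(z,S_0\setminus\{z\})-\Phi(z)\quad\text{in probability}.$$

Since $\Phi$ is 1-Lipschitz, $D(z)$ is at most the distance from $z$ to the nearest other local minimizer, however high the barrier is.

A schedule is *slowly varying* if $h_j/h_k\to1$ and $\varepsilon_j/\varepsilon_k\to1$ as $k\to\infty$, uniformly for $k\le j\le2k$.

**Theorem 2.4 (cooling).** Assume (2.1). Let the schedule be slowly varying, with $h_kNL\le1$ and $h_k/\varepsilon_k^2\to\infty$. Put $\lambda_k=\lambda(h_k,\varepsilon_k)$ and $c=\liminf(\log k)/\lambda_k$.

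(i) If $c>d_\Phi$, then $\operatorname{dist}(\xi_k,S_\Phi)\to0$ in probability.

(ii) If $(\log k)/\lambda_k\to c$ and $0<c<d_\Phi$, this convergence fails.

(iii) If $c>\operatorname{diam}S_0$, then $\min_{j\le k}f(\xi_j)\to\min f$ almost surely.

For a constant steplength, a schedule with constant $c$ is given, for large $k$, by

$$\varepsilon_k=c\,\sqrt{\frac qh}\;\frac{\sqrt{\log\log k}}{\log k}.$$

This is much faster than the schedule $\varepsilon_k\asymp(\log k)^{-1/2}$ of the diffusion. By (iii), the best value recorded along the trajectory is correct under a condition that involves no barrier height. The limit of the trajectory itself can be wrong.

**Proposition 2.5.** (i) In every dimension $N\ge2$ there is an $f$ satisfying (2.1), with exactly two local minimizers $z_-,z_+$, such that $S_f=\{z_-\}$ and $S_\Phi=\{z_+\}$.

(ii) For any $f$ satisfying (2.1) and any $z\in S_0$, one can modify $f$ in an arbitrarily small neighborhood of $z$ so that $z$ becomes the unique global minimizer, as deep as we please. The function $\Phi$ is unchanged, and (2.1) still holds with a new $L$.

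The last result says exactly which steplengths avoid this failure.

**Theorem 2.6 (steplength).** Let the schedule be slowly varying, with
$$h_k\to0,\qquad \varepsilon_k\to0,\qquad \varepsilon_k^2\log(1/h_k)\to0,\qquad c:=\liminf\tfrac12\varepsilon_k^2\log k>0 .$$
The following are equivalent.

(a) For every $f$ satisfying (2.1) with $d_f<c$, $f(\xi_k)\to\min f$ in probability.

(b) $h_k/\varepsilon_k^2\to0$.

The number $q$ is arbitrary, and may exceed $N$. Averaging a fixed number of independent directions therefore does not remove the condition. With the exact gradient, (a) holds without (b); see Remark 6.3.

## 3. The effective potential

A *gradient line* is a solution of $\dot x=-\nabla f(x)$. It is bounded and $S$ is finite, so it converges to a point of $S$.

Let $J$ be a component of $(0,\infty)\setminus f(S)$. We call a component $Z$ of $f^{-1}(J)$ a *cylinder*, and write $J_Z=J$. Since $f$ is proper, the flow of $\nabla f/|\nabla f|^2$ identifies $f^{-1}(J)$ with the product of $J$ and one level set. Hence there are finitely many cylinders. Each meets every level $\ell\in J_Z$ in one contour, which is a compact connected hypersurface. On $Z$ we have $G=G_Z(f)$, where $G_Z$ is continuous and $0<G_Z(\ell)\le\sqrt{2L\ell}$.

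*Proof of Proposition 2.2.* Choose $a_{Z,n}\in C_c^\infty(J_Z)$ with $0\le a_{Z,n}\le1/G_Z$ and $a_{Z,n}\to1/G_Z$ pointwise. Put $a_n=a_{Z,n}(f)$ on each $Z$, and $a_n=0$ on the critical levels.

Near every point, $a_n\nabla f$ is the gradient of a smooth function of $f$. As $\mathbb R^N$ is simply connected, there is $\Phi_n\in C^2$ with

$$\nabla\Phi_n=a_n\nabla f,\qquad a_n\ge0,\qquad |\nabla\Phi_n|\le1. \tag{3.1}$$

Its Hessian is bounded because $a_n$ has compact support.

The critical levels have measure zero, so $\nabla\Phi_n\to\nabla f/G$ almost everywhere. After constants are adjusted, the Arzelà–Ascoli theorem shows that $\Phi_n$ converges locally uniformly to a 1-Lipschitz solution $\Phi$ of (2.3). Such a solution is unique up to a constant.

By (3.1), $\Phi_n$ and $\Phi$ do not increase along a $C^1$ curve on which $f$ does not increase. Moreover,

$$\Phi(y)-\Phi(x)=\int_{f(x)}^{f(y)}\frac{d\ell}{G_Z(\ell)}\qquad(x,y\in Z). \tag{3.2}$$

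Together with $G_Z\le\sqrt{2L\ell}$, this shows that $\Phi\to\infty$ and that $\Phi-\sqrt{2f/L}$ does not increase along gradient lines.

Points near $z\in S_0$ flow to $z$, so $z$ is a strict local minimizer of $\Phi$. If $x\notin S_0$, take $y_n\to x$ with $f(y_n)<f(x)$. Along a subsequence, the gradient lines from $y_n$ end at the same $z\in S$, with $f(z)<f(x)$. Then
$$\Phi(x)-\Phi(z)\ge\sqrt{2f(x)/L}-\sqrt{2f(z)/L}>0,$$
so $x\notin S_\Phi$. ∎

*Proof of Proposition 2.5.* (i) Take $f(x)=p(x_1)+\frac12\sum_{i\ge2}x_i^2$. Here $p$ is smooth and quadratic at infinity, and its only critical points are two minima $x_-<0<x_+$ and a nondegenerate maximum at $0$. Put $z_\pm=(x_\pm,0,\dots,0)$.

The contours around $z_+$ below the level $p(0)$ lie in $\{x_1>0\}$. By (3.2), the number $D_+=\Phi(0)-\Phi(z_+)>0$ depends only on the restriction of $p$ to $[0,\infty)$. Fix this restriction, and extend it so that $|x_-|<D_+$ and $p(x_-)<p(x_+)$. Then
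$$\Phi(z_-)\ge\Phi(0)-|x_-|>\Phi(z_+).$$

(ii) For small $\eta>0$, let $\Omega$ be the component of $\{f<f(z)+\eta\}$ containing $z$. Replace $f$ on $\Omega$ by $\chi(f)$, where $\chi$ is smooth, $\chi'>0$, and $\chi(s)=s$ for $s\ge f(z)+\eta/2$. The value $\chi(f(z))$ can be arbitrarily low. The contours and the quotient $\nabla f/G$ are unchanged. ∎

## 4. The basic estimates

We treat large and small steps together.

**Definition 4.1.** A *family* is a sequence, indexed by $\nu$, of chains (2.2) with $h_kNL\le1$. Each chain has reference values $h,\varepsilon$, and we require
$$\sup_k\big(|h_k/h-1|+|\varepsilon_k/\varepsilon-1|\big)\to0\qquad(\nu\to\infty).$$
Put $\sigma=\varepsilon\sqrt h$ and $\rho=\sqrt h/\varepsilon=h/\sigma$.

- The family is *coarse* if $\rho\to\infty$. We then set $U=\Phi$ and $\lambda=\sigma^{-1}\sqrt{q\log\rho}$, which is (2.4).
- It is *fine* if $\rho\to0$, $\varepsilon\to0$ and $\varepsilon^2\log(1/h)\to0$. We then set $U=f$ and $\lambda=2/\varepsilon^2$.

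All families below are coarse or fine, and we write $H=H_U$. In both cases

$$\varepsilon\to0,\qquad\lambda\to\infty,\qquad\lambda\sigma^2\to0,\qquad 1/h=e^{o(\lambda)}. \tag{4.1}$$

In the coarse case we also have $\lambda h\to\infty$ and $\rho=e^{o(\lambda)}$.

Subsequences and time shifts of a family are again families. Our estimates are therefore uniform in the starting time. A chain given on a finite time interval is continued with its last parameters. We write $h,\sigma$ for the parameters of an individual step when a factor $1+o(1)$ is immaterial.

We shall often use
$$H(x,y)\le\max\{H(x,w),H(w,y)\}.$$
For small $\beta>0$, let $B_z$ be the ball of radius $\beta$ about $z\in S$. These balls are disjoint, and $B$ denotes their union.

### 4.1. One step

Write a step from $x$, with $g=\nabla f(x)$, as

$$x'=x-hMg,\qquad x^+=x'+e+\sigma u,\qquad M=\frac Nq\sum_ir_ir_i^T .$$

We have $EM=I$ and $0\preceq M\preceq NI$. The finite-difference error $e$ is independent of $u$, and $|e|\le\frac12NLh\sigma\le\sigma$.

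Put $\hat g=g/|g|$, choosing any unit vector if $g=0$, and $\zeta_i=\langle r_i,\hat g\rangle$. Since $N\ge2$,

$$C^{-1}s\le P(|\zeta_i|\le s)\le Cs\qquad(0<s\le1). \tag{4.2}$$

As $|Mg|^2\le N\langle g,Mg\rangle$, we have
$$\frac d{ds}f(x-shMg)\le-h(1-shNL)\langle g,Mg\rangle .$$
Thus $f$ does not increase on the segment from $x$ to $x'$, and

$$f(x')\le f(x)-h\left(1-\tfrac12hNL\right)\langle g,Mg\rangle. \tag{4.3}$$

Using $|\nabla f(x')|\le2|g|$ and Young's inequality, we obtain

$$Ef(x^+)\le f(x)-\tfrac14h|g|^2+Ch\varepsilon^2. \tag{4.4}$$

By (2.1), $|g|^2\ge c_0f-C$. For bounded noise coefficients, (4.4) therefore gives $\sup_kEf(\xi_k)\le f(\xi_0)+C$, so the laws of the chain are tight. Summing (4.4) also gives

$$E_x\#\{k<t:\xi_k\notin B\}\le C_\beta\big(f(x)/h+t\varepsilon^2\big). \tag{4.5}$$

**Lemma 4.2.** Let $b>\max_SU$ and $\delta>0$. There is a Lipschitz function $\Psi$ with the following properties.

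(i) $\Psi$ does not increase along $C^1$ curves on which $f$ does not increase.

(ii) $\Psi\ge\min(U,b)-\delta$ everywhere, and $\Psi\le U+\delta$ on $\{U\le b\}$.

(iii) For every small $\beta$ and all large $\nu$, the function $W=e^{\lambda\Psi}$ satisfies
$$EW(x^+)\le(1-\alpha)W(x)\quad(x\notin B),\qquad EW(x^+)\le e^{o(\lambda)}W(x)\quad(x\in B),$$
where $\alpha=e^{-o(\lambda)}$.

*Proof.* The functions chosen below have bounded first and second derivatives. If $\|\nabla^2\Psi\|\le K$, Taylor's formula and a Gaussian integral give

$$Ee^{\lambda\Psi(y+\sigma u)}\le e^{\lambda\Psi(y)}(1-K\lambda\sigma^2)^{-N/2}\exp\frac{\lambda^2\sigma^2|\nabla\Psi(y)|^2}{2(1-K\lambda\sigma^2)}. \tag{4.6}$$

*Coarse case.* Take
$$\Psi=(1-2\eta)\Phi_n+\eta\sqrt{2(1+f)/L},$$
with $\eta$ small and $n$ large. Then $|\nabla\Psi|\le1-\eta$.

Since $\lambda^2\sigma^2=q\log\rho$, the factor multiplying $e^{\lambda\Psi(y)}$ in (4.6) is at most $\rho^{q(1-\eta)^2/2+o(1)}$. The error $e$ contributes at most $e^{\lambda|e|}=\rho^{o(1)}$. Also $\Psi(x')\le\Psi(x)$, which proves the second bound in (iii).

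Outside $B$, the quantity $|g|^2/\sqrt{1+f}$ is bounded below by a positive constant. Thus (4.3) gives $\Psi(x')\le\Psi(x)-c_0h\sum_i\zeta_i^2$. By (4.2),
$$E\exp\Big(-c_0\lambda h\sum_i\zeta_i^2\Big)\le C(\lambda h)^{-q/2}\le C\rho^{-q/2}.$$
The product of these factors tends to zero, so we may take $\alpha=1/2$.

*Fine case.* Take $\Psi=\chi(f)$, where $\chi$ is smooth, increasing and concave. Let $\chi(s)=(1-\eta)s$ for $s\le b$, and $\chi(s)=c_1\sqrt s+c_2$ for large $s$. Put
$$m(x)=\min\{\chi'(f(x))|g|^2,\;R\},\qquad R=\frac{\sup|\nabla\Psi|^2}{1-\eta}.$$
The set $\{m<R\}$ is bounded, and on it $|x'+e-x|=O(h)$. Hence, uniformly in $x$,
$$|\nabla\Psi(x'+e)|^2\le(1-\eta)m(x)+o(1).$$
By concavity and (4.3),
$$\Psi(x')\le\Psi(x)-(1-o(1))\,h\,m(x)\langle\hat g,M\hat g\rangle.$$
Since $\lambda h=2\rho^2\to0$ and $EM=I$,

$$E\exp\big(-(1-o(1))\lambda h\,m\,\langle\hat g,M\hat g\rangle\big)=\exp\big(-\lambda h(m+o(1))\big). \tag{4.7}$$

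Here $\lambda^2\sigma^2/2=\lambda h$, while $\lambda\sigma^2$ and $\lambda|e|$ are $o(\lambda h)$. Combining (4.6) and (4.7),
$$EW(x^+)\le W(x)\exp\big(-\lambda h(\eta m(x)+o(1))\big).$$
Outside $B$ the function $m$ is bounded below by a positive constant. So (iii) holds with $\alpha=c_0\lambda h$.

In both cases (i) is clear, and $|\Psi-U|\le\delta$ on $\{U\le b\}$ for suitable $\eta,n$. A gradient line starting in $\{U>b\}$ crosses $\{U=b\}$. This gives the rest of (ii). ∎

Let $\Gamma_k$ be the maximum of $U$ on the two segments joining $\xi_k$, $\xi_k'$ and $\xi_{k+1}$. On these segments $\Psi\le\Psi(\xi_k)+C\sigma(1+|u_k|)$. Since $\lambda^2\sigma^2=o(\lambda)$, Markov's inequality gives, for large $\nu$,

$$P(\Gamma_k\ge a\mid\xi_k)\le e^{-\lambda(a-2\delta)}W(\xi_k)\qquad(a\le b). \tag{4.8}$$

### 4.2. Lower bounds for transition probabilities

Fix one of the two types of family. Let $V(x,y)$ be the least $v\in[0,\infty]$ such that

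$$\liminf_{\nu\to\infty}\lambda^{-1}\log P_{x_\nu}\big(|\xi_k-y|<\delta\text{ for some }0\le k\le e^{\delta\lambda}\big)\ge-v \tag{4.9}$$

for every family of that type, every sequence $x_\nu\to x$ and every $\delta>0$.

For a given family and $\delta$, the probability in (4.9) is eventually at least $e^{-\lambda(V(x,y)+\delta)}$ for all starting times and all starting points in some neighborhood of $x$. Otherwise a diagonal subsequence would contradict the definition.

By a finite covering, the bound is uniform on a compact set $K$ if $V(x,y)$ is replaced by $\sup_KV(\cdot,y)$. By the strong Markov property, $V$ satisfies the triangle inequality.

Write $x\succeq y$ if
$$V(x,y)=0\quad\text{and}\quad V(y,x)\le U(x)-U(y).$$

**Theorem 4.3.** The function $V$ is finite and continuous. In the coarse case $V(x,y)\le|x-y|$. In both cases $x\succeq y$ whenever $y$ lies on the gradient line starting at $x$, or is its limit.

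*Proof.* We use the standard entropy inequality

$$Q(A)\log\frac1{P(A)}\le\mathrm{KL}(Q\|P)+\log2. \tag{4.10}$$

Steps 1–4 concern the coarse case.

*Step 1: straight lines.* Let $x\ne y$ and
$$n=\left\lceil\frac{|y-x|}{\sigma\sqrt{q\log\rho}}\right\rceil .$$
Then $n\sigma\to0$ and $nq\log\rho\sim\lambda|y-x|$.

Define a law $Q$ for the first $n$ steps as follows. Each direction is conditioned on $|\zeta_i|\le\rho^{-1/2}$, and the Gaussian increment is given mean $(y-x)/n$. By (4.2), each of these two changes costs at most $(\frac12+o(1))q\log\rho$ in entropy per step. Therefore
$$\mathrm{KL}(Q\|P)\le(1+o(1))\lambda|y-x|.$$

The conditioned directions are symmetric about the axis $\hat g$. Hence
$$|E_Q\,hMg|\le N\sigma|g|,\qquad|hMg|^2\le N^2h\sigma|g|^2.$$
Until the chain leaves a fixed large ball, $\xi_k-x_\nu-\frac kn(y-x)$ is thus a sum of terms of size $O(\sigma)$ and a martingale whose increments have variance $O(\sigma)$. As $n\sigma\to0$, Doob's inequality gives $Q(|\xi_n-y|<\delta)\to1$.

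By (4.10), $V(x,y)\le|x-y|$. With the triangle inequality, this shows that $V$ is Lipschitz.

*Step 2: motion along a contour is free.* Let $x\notin S$, let $v$ be a unit vector orthogonal to $\nabla f(x)$, and fix a small $s>0$. Within distance $3s$ of $x$ we have $|\langle v,\hat g\rangle|\le Cs$. At each step require
$$|u|\le1,\qquad|r_i-v|\le C's,\qquad-2s^2\le\zeta_i\le-s^2\quad(i=1,\dots,q).$$
For a suitable $C'$, independent of $s$, this event has conditional probability at least some $p(s)>0$.

On this event $-hMg=\ell\,(v+O(s))$, with $\ell\asymp hs^2$. Since $\sigma=o(h)$, the whole step has the same form for large $\nu$.

Stop when the sum of the lengths $\ell$ first exceeds $s$. This takes $O(1/(hs))$ steps, and the chain is then within $Cs^2$ of $x+sv$. The probability of the whole sequence is $e^{-o(\lambda)}$, because $\lambda h\to\infty$. Step 1 now gives
$$V(x,x+sv)\le Cs^2.$$

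If $\gamma$ is a $C^1$ curve in a contour of a cylinder, the Lipschitz function $t\mapsto V(\gamma_0,\gamma_t)$ therefore has nonpositive derivative almost everywhere. So $V$ vanishes between any two points of that contour.

*Step 3: descent is free.* Let $x,y$ lie in a cylinder $Z$, with $f(y)<f(x)$. Fix a small $s$, and require $|u|\le1$ and $s\le|\zeta_i|\le2s$ at each step.

On the relevant compact part of $Z$, each such step decreases $f$ by an amount between $c_0hs^2$ and $Chs^2$, for large $\nu$. The polygonal path cannot leave $Z$ while its values of $f$ remain in $J_Z$.

After $O(1/(hs^2))$ steps, and with probability $e^{-o(\lambda)}$, the chain is within $Cs^2$ of the contour through $y$. By Steps 1 and 2, $V(x,y)\le Cs^2$. Hence $V(x,y)=0$.

*Step 4: ascent.* Start at a point of the contour at level $\ell$ where $|\nabla f|=G_Z(\ell)$. The contour at level $\ell+s$ is at distance at most $s/G_Z(\ell)+o(s)$ from this point.

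By Steps 1 and 2, the cost from a fixed point to the contour at level $\ell$ is a locally Lipschitz function of $\ell$, with derivative at most $1/G_Z(\ell)$ almost everywhere. Integrating and using (3.2), we get $V(y,x)\le\Phi(x)-\Phi(y)$ for the points of Step 3. Thus $x\succeq y$.

The relation $\succeq$ is closed and transitive. A nonconstant gradient line meets each critical level at most once, so it consists of finitely many arcs in cylinders and their endpoints. This completes the coarse case.

*Fine case.* Let $\gamma$ be a $C^1$ path on $[0,T]$, and put $v_t=\dot\gamma_t+\nabla f(\gamma_t)$. Give the $k$-th Gaussian increment the mean $h_kv_{t_k}$, where $t_k=\sum_{j<k}h_j$.

The resulting chain is an Euler scheme for $\dot x=-\nabla f(x)+v_t$. Up to its exit from a large ball, its martingale error has variance $O(h+\varepsilon^2)$, and the errors $e$ sum to $O(\sigma)$. By the inequalities of Doob and Gronwall, it follows $\gamma$ with probability tending to one. The entropy is $\frac\lambda4\big(\int|v_t|^2dt+o(1)\big)$. Hence
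$$V(\gamma_0,\gamma_T)\le\frac14\int_0^T|\dot\gamma+\nabla f(\gamma)|^2dt.$$

Straight paths of unit speed give $V(x,y)\le C|x-y|$ on bounded sets, and so continuity. A gradient line costs zero, and its reversal costs the increase of $f$. ∎

**Lemma 4.4.** (i) For every $x$ there is $z\in S_0$ with $x\succeq z$.

(ii) Let $S'$ be $S$ or $S_0$, and let $A$ be a nonempty proper subset of $S'$. Put
$$b_A=\min\{H(i,j):i\in A,\ j\in S'\setminus A\}.$$
Then there are $i\in A$ and $j\in S'\setminus A$ with $V(i,j)\le b_A-U(i)$.

*Proof.* (i) If $x\notin S_0$, take $y_n\to x$ with $f(y_n)<f(x)$ and follow their gradient lines. Since $S$ is finite and $\succeq$ is closed, $x\succeq z$ for some $z\in S$ with $f(z)<f(x)$. Repeat the argument until $z\in S_0$.

(ii) Consider the set of $y$ with $y\succeq i$ for some $i\in A$, and the corresponding set for $S'\setminus A$. These two sets are closed and cover $\mathbb R^N$.

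Take a path from $A$ to $S'\setminus A$ on which $U\le b_A+\delta$. By connectedness it contains a point $y$ of both sets. For the corresponding $i,j$,
$$V(i,j)\le V(i,y)+V(y,j)\le b_A+\delta-U(i).$$
Let $\delta\to0$ and use the finiteness of $S$. ∎

### 4.3. Occupation times

The chain is not assumed to be reversible or homogeneous in time. The following estimate takes the place of reversibility. For $j\in S$ and an integer $t\ge2$, put
$$T_j=\sum_{k\ge0}(1-1/t)^k\,P_x(\xi_k\in B_j).$$
Then $T_j\le t$, and the expected time spent in $B_j$ before $t$ is at most $4T_j$.

**Theorem 4.5.** Let $K$ be compact and $b,\delta>0$. For every sufficiently small $\beta$ and all large $\nu$, the following hold for $x\in K$, $j,z\in S$, $t\ge e^{\delta\lambda}$ and $a\le b$:

$$T_je^{\lambda U(j)}\le e^{\delta\lambda}\Big(T_ze^{\lambda U(z)}+e^{\lambda\min\{H(x,z),\,H(j,z)\}}\Big), \tag{4.11}$$

$$\sum_{k<t}P_x(\Gamma_k\ge a)\le e^{-\lambda(a-\delta)}\Big(te^{\lambda U(z)}+e^{\lambda H(x,z)}\Big). \tag{4.12}$$

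*Proof.* It suffices to prove the estimates with $C\delta$ in place of $\delta$ on the right, where $C$ depends only on $|S|$.

Enlarge $b$ so that it exceeds $H$ on all pairs of points in $K$ or within distance one of $S$. Take $W$ from Lemma 4.2. Choose $\beta$ so that $U$ and all the functions $V(\cdot,j)$ oscillate by at most $\delta$ on each ball.

Let $\tau$ be the first time $k\ge1$ with $\xi_k\in B$. Lemma 4.2 gives $E_y\sum_{k<\tau}W(\xi_k)\le e^{o(\lambda)}W(y)$. If $\xi_\tau\in B_i$, then $\Gamma_k\ge H(y,i)-\delta$ for some $k<\tau$. By (4.8),

$$P_y(\tau<\infty,\ \xi_\tau\in B_i)\le e^{-\lambda(H(y,i)-U(y)-C\delta)}\qquad(y\in K\cup B). \tag{4.13}$$

Kill the chain independently with probability $1/t$ at each step. Then $T_j$ is the expected number of visits to $B_j$. Put $\theta_j=T_je^{\lambda U(j)}$, and record in order the labels of the balls visited.

Let $A$ be a nonempty proper subset of $S$. The number of passages from $A$ to its complement is at most the number of passages in the other direction, plus one if the first label is in $A$.

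By (4.13), the expected number of passages into $A$ is at most
$$e^{-\lambda(b_A-C\delta)}\max_{l\notin A}\theta_l.$$

For the passages out of $A$, take $i\in A$ and $l\notin A$ from Lemma 4.4, and let $n=\lfloor e^{\delta\lambda}\rfloor$. A visit to $B_i$ is followed within $n$ steps, before killing, by a visit to $B_l$ with probability at least $e^{-\lambda(b_A-U(i)+C\delta)}$. Such an event forces a passage out of $A$, and each passage is counted at most $n$ times. The expected number of these passages is therefore at least $e^{-\lambda(b_A+C\delta)}\theta_i$.

Let $p_A$ be the probability that the first label is in $A$. We have shown that

$$\min_A\theta\le e^{C\delta\lambda}\Big(\max_{S\setminus A}\theta+p_Ae^{\lambda b_A}\Big). \tag{4.14}$$

Suppose that $j\in A$ and $z\notin A$. Then $b_A\le H(j,z)$. We also have
$$p_Ae^{\lambda b_A}\le e^{\lambda(H(x,z)+C\delta)}.$$
This is clear if $b_A\le H(x,z)+\delta$. Otherwise $x$ lies in no ball with label in $A$, and $H(x,i)\ge b_A$ for every $i\in A$. The bound then follows from (4.13).

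Now order the $\theta_l$ decreasingly. If $\theta_j>\theta_z$, apply (4.14) successively to the initial segments of this order that contain $j$ but not $z$. There are fewer than $|S|$ of them, and (4.11) follows.

Finally, summing the inequalities of Lemma 4.2(iii) gives
$$\alpha\sum_{k<t}EW(\xi_k)\le W(x)+e^{C\delta\lambda}\max_j\theta_j .$$
Together with (4.11), $T_z\le t$ and (4.8), this proves (4.12). ∎

## 5. The behavior as $\varepsilon\to0$ at constant noise

**Lemma 5.1.** Let $O$ be open, and suppose that for every $x$ there is $y\in O$ with $V(x,y)\le v$. If $a>v$ and the initial laws are tight, the chain enters $O$ before time $e^{\lambda a}$ with probability tending to one.

*Proof.* We may assume that the starting points lie in a compact set. By (4.12), with probability tending to one the chain stays in a larger compact set $K$ until time $e^{\lambda a}$.

By a finite covering, from every point of $K$ it enters $O$ within $e^{\delta\lambda}$ steps with probability at least $e^{-\lambda(v+\delta)}$. Take $2\delta<a-v$ and apply the Markov property on consecutive blocks of this length. ∎

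*Proof of Theorem 2.3.* The transition density is bounded below on products of compact sets, and (4.4) is a geometric drift condition. By [17, Theorem 15.0.1], there is a unique invariant law $\pi$, and the law of $\xi_k$ converges to it in total variation. Any sequence of parameters with $h/\varepsilon^2\to\infty$ defines a coarse family.

(i) Take $x=z\in S_\Phi$ in (4.12), divide by $t$ and let $t\to\infty$. Since $\Phi(\xi_k)\le\Gamma_k$, we get $\pi(\Phi\ge a)\le e^{-\lambda(a-\delta)}$. This is the upper bound.

In the same way (4.11) gives
$$\pi(B_j)e^{\lambda\Phi(j)}\le e^{\delta\lambda}\pi(B_z)e^{\lambda\Phi(z)}\qquad(j,z\in S).$$
By (4.5), $\pi(B)\to1$. Hence $\pi(B_z)\ge e^{-\lambda(\Phi(z)+2\delta)}$ for every $z\in S$.

Let $y\in F^\circ$, and choose $z\in S_0$ with $y\succeq z$. For small $\beta$, stationarity and the bound $V(z,y)\le\Phi(y)-\Phi(z)$ give
$$(e^{\delta\lambda}+1)\,\pi(F)\ge\pi(B_z)\,e^{-\lambda(\Phi(y)-\Phi(z)+2\delta)}.$$
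This is the lower bound.

(ii) Every $z'\in S_0\setminus\{z\}$ is a strict local minimizer of $\Phi$, so $\Phi(z')<H(z,z')$. Choose the target balls so small that $\Phi<H(z,z')$ on the closed ball about $z'$. Reaching one of them requires $\Gamma_k\ge\Phi(z)+D(z)$ for some $k$. By (4.12) with $x=z$,
$$P(\tau\le e^{\lambda a})\to0\qquad\text{for }0<a<D(z).$$

By Lemma 4.4(ii) with $A=\{z\}$ and $S'=S_0$, there is $z'\in S_0\setminus\{z\}$ with $V(z,z')\le D(z)$. By Lemma 4.4(i), from every point some element of $S_0\setminus\{z\}$ can then be reached at cost at most $D(z)$. Lemma 5.1 gives the upper bound on $\tau$. ∎

## 6. The behavior under cooling

In this section $\kappa>0$ is smaller than every positive difference between values of $U$ on $S$.

**Lemma 6.1.** Let $z\in S$, $a\ge\kappa$ and $\lambda^{-1}\log t\to a$. For large $\nu$, each of the following holds with probability at least $1-3e^{-\kappa\lambda/8}$, uniformly in the starting point $x$.

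(i) If $U(x)<U(z)+\kappa$, there is $z'\in S$ with $U(z')\le U(z)$ and
$$H(\xi_k,z')\le U(z)+a+\kappa/4\quad\text{for all }k\le t.$$

(ii) If $H(x,z)\le U(z)+a+\kappa/2$, then $H(\xi_t,z)\le U(z)+a+\kappa$. Moreover there is $z'\in S$ with $U(z')\le U(z)$ and
$$H(\xi_t,z')\le U(z)+a+\kappa/4.$$

*Proof.* We use (4.12) with $\delta=\kappa/100$.

(i) Let $z'$ be the limit of the gradient line from $x$. Then $H(x,z')=U(x)$, and $U(z')\le U(z)$ by the choice of $\kappa$. The probability that $\Gamma_k\ge U(z)+a+\kappa/4$ for some $k<t$ is at most
$$e^{-\lambda(a+\kappa/4-\delta)}(t+e^{\lambda\kappa})\le e^{-\kappa\lambda/8}.$$

(ii) The probability that $\Gamma_k\ge U(z)+a+\kappa$ for some $k<t$ is at most
$$e^{-\lambda(a+\kappa-\delta)}\big(t+e^{\lambda(a+\kappa/2)}\big).$$
The probability that $U(\xi_k)\ge U(z)+\kappa$ for every $k<t$ is at most
$$t^{-1}e^{-\lambda(\kappa-\delta)}\big(t+e^{\lambda(a+\kappa/2)}\big).$$
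Both are at most $e^{-\kappa\lambda/4}$. Apply the estimate proved in (i) at the first time when $U<U(z)+\kappa$. ∎

**Proposition 6.2.** Consider a family with tight initial laws, and times $t$ with $\liminf\lambda^{-1}\log t>d_U$. Then $U(\xi_t)\to0$ in probability.

*Proof.* Choose $a_0$ with $d_U<a_0<\liminf\lambda^{-1}\log t$, and a small $\kappa<a_0$. Put $a_p=a_0-p\kappa/4$ for $p=0,\dots,P$, where $\kappa\le a_P<2\kappa$.

Cut the last part of $[0,t]$ into consecutive intervals of lengths $t_p=\lceil e^{\lambda a_p}\rceil$, the last one ending at $t$. By (4.4), the laws at the beginning of the first interval are tight. We may thus assume that the chain starts this interval in a compact set.

For $j\in S\setminus S_U$, choose $z\in S_U$ with $H(j,z)\le U(j)+d_U$. Take $\delta<\min(\kappa,a_0-d_U)$. By (4.11), with horizon $t_0$,
$$T_j\le e^{\delta\lambda}\big(t_0e^{-\kappa\lambda}+e^{\lambda d_U}\big)=o(t_0).$$
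By (4.5), the expected time spent outside $B$ is also $o(t_0)$. So, with probability tending to one, the chain visits a ball about a point of $S_U$. For small $\beta$ we have $U<\kappa$ on these balls.

By Lemma 6.1(i), the first interval ends with $H(\xi,S_U)\le a_0+\kappa/4$. Since $a_p+\kappa/4=a_{p+1}+\kappa/2$, Lemma 6.1(ii) applies on each later interval in turn. With probability tending to one,
$$U(\xi_t)\le H(\xi_t,S_U)\le a_P+\kappa/4<3\kappa .$$
As $\kappa$ is arbitrarily small, the proof is complete. ∎

We can now establish the remaining results of §2.

*Proof of Theorem 2.4.* The laws of $\xi_k$ are tight by (4.4). By slow variation, the restrictions of the chain to the intervals $[k,2k]$ form a coarse family.

(i) Apply Proposition 6.2 on $[\lceil k/2\rceil,k]$.

(ii) Let $z\in S$ attain the maximum defining $d_\Phi$, and put
$$\Omega=\{x:H(x,z)<\Phi(z)+d_\Phi\}.$$
Every $z'\in S\cap\Omega$ satisfies $H(z',S_\Phi)=\Phi(z)+d_\Phi$. By the definition of $d_\Phi$, it follows that $\Phi(z')\ge\Phi(z)$. Gradient lines starting in $\Omega$ end in $\Omega$, so $\Phi\ge\Phi(z)>0$ on $\Omega$.

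Take $\kappa<\min(c,d_\Phi-c)$. Let $\Omega'\subset\Omega$ consist of the points $x$ such that
$$H(x,z')\le\Phi(z)+c+\kappa/2$$
for some $z'\in S\cap\Omega$ with $\Phi(z')=\Phi(z)$.

Apply Lemma 6.1(ii), with $a=c$, on $[2^p,2^{p+1}]$. Its two conclusions show that the new critical point lies in $\Omega$, and hence has the value $\Phi(z)$. So a chain in $\Omega'$ at time $2^p$ is in $\Omega'$ at time $2^{p+1}$, except with probability $3\exp(-\kappa\lambda_{2^p}/8)$.

These probabilities are summable in $p$. The set $\Omega'$ contains a neighborhood of $z$, and $\xi_k$ has a positive density for $k\ge1$. With positive probability, therefore, $\xi_{2^p}\in\Omega$ for all large $p$. This excludes convergence in probability to $S_\Phi$.

(iii) Let $x^*\in S_f$. By Lemma 4.4(i) and Theorem 4.3, $V(x,x^*)\le\operatorname{diam}S_0$ for every $x$. By Lemma 5.1, any neighborhood of $x^*$ is visited during $[k,2k]$ with probability tending to one. The record value is monotone, so it converges almost surely. ∎

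*Proof of Theorem 2.6.* Assume (b), and fix $f$. We have $h_kNL\le1$ for large $k$. The restrictions of the chain to $[\lceil k/2\rceil,k]$ form a fine family with tight initial laws. Proposition 6.2, with $U=f$, gives (a).

Conversely, suppose that (a) holds and that $\sqrt{h_k}/\varepsilon_k\ge\rho_0>0$ for infinitely many $k$. Take $f$ from Proposition 2.5(i), multiplied by a positive constant so that $d_f<c$. This does not change $\Phi$.

For every $s>0$, the function $f(\cdot/s)$ satisfies (2.1) and has the same critical depth. If $\xi^{s}_k$ is its chain, then $\eta^s_k=\xi^s_k/s$ is the chain (2.2) for $f$ with parameters
$$h_k/s^2,\qquad\varepsilon_k,\qquad\Delta_k/s .$$
By (a), $\eta_k^s\to z_-$ in probability for each $s$.

Choose $s_\nu\to0$. Then choose $k_\nu\to\infty$ in the above subsequence, so large that $h_jNL\le s_\nu^2$ for $j\ge k_\nu$, and that both $\eta^{s_\nu}_{k_\nu}$ and $\eta^{s_\nu}_{2k_\nu}$ tend to $z_-$ in probability.

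On the intervals $[k_\nu,2k_\nu]$ these chains form a coarse family, because their ratio $\rho$ is at least $\rho_0/s_\nu$. Their inverse temperature is
$$\lambda=\frac{\sqrt{q\log\rho}}{\rho\,\varepsilon_{k_\nu}^2}=o(\log k_\nu).$$
Proposition 6.2 now gives $\eta^{s_\nu}_{2k_\nu}\to z_+$ in probability. This is a contradiction. ∎

**Remark 6.3.** In the fine case, the condition $\rho\to0$ was used only to obtain $h\to0$ and (4.7). With the exact gradient we have $M=I$ and $e=0$, and (4.7) holds for any $\rho$. So statement (a) of Theorem 2.6 holds for the ordinary Euler scheme without condition (b). The need for (b) comes from the random directions.

## 7. Conclusions

Replacing the gradient by a random gradient with the same mean can change the problem that annealing solves. Under (2.1), if $h\le1/(NL)$ and $h/\varepsilon^2\to\infty$, the scheme behaves on the exponential scale like Langevin dynamics in the potential $\Phi$. It crosses barriers at a cost that does not depend on their height, and it can be cooled much faster than the diffusion. Its limit, however, is selected by the shape of the contours. For the schedules of Theorem 2.6, the limit is correct for every landscape of admissible depth exactly when $h_k/\varepsilon_k^2\to0$.

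We have not treated the critical case $c=d_\Phi$, nor identified the potential when $h/\varepsilon^2$ has a finite positive limit. The dimension and the number of directions are fixed in all our limits, and the directions are uniform on the sphere. The results concern the scheme (2.2) with deterministic parameters. They do not cover the step rejection, rescaling and branching that the complete algorithm SIGMA of [1] adds to it.
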